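# Why Does Curriculum Learning Help? A Short Proof via Optimal Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Wang and Zhang [2025] bound the excess risk of curriculum learning by biased regularized empirical risk minimization (RERM), for convex Lipschitz tasks linked by an $(r,\alpha)$ condition. Their proof rests on the stability theorem for RERM. We give a self-contained proof of their main theorem, with the same assumptions and constants, that never compares two minimizers. The loss on a fresh example is bounded through the change in the *optimal value* of the training objective when that example is swapped into the sample, and this change has mean zero. Such a cancellation was used earlier for differentiable gradient-dominated objectives. Here we combine it with a short perturbation lemma that needs no derivatives. The argument also yields the bounds of Arora et al. for locally Lipschitz, smooth and adversarial losses, the first with better constants.

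## 1 Introduction

A curriculum [Bengio et al., 2009] reaches a hard task through a sequence of easier ones. One way to pass information along the sequence is biased regularization [Schölkopf et al., 2001], which penalizes the distance to the previous solution. The main theorem of Arora et al. [2025], their Theorem 4.1, quantifies the benefit. At each convex Lipschitz task, the inherited excess risk shrinks by a factor $\alpha$, at a statistical cost of $2r_t\rho_t/\sqrt{n_t}$.

The difficulty is to bound the population risk of RERM without a dependence on the dimension. The established tool is algorithmic stability [Bousquet and Elisseeff, 2002, Shalev-Shwartz et al., 2009], and Arora et al. quote its replace-one form from Shalev-Shwartz and Ben-David [2014, Chapter 13]. The shortest earlier route we know is the leave-one-out form [Zhang, 2003]. Gonen and Shalev-Shwartz [2016, Section 2.2] give a compact account, and Mourtada and Gaïffas [2019] use a related bound with one added example. Written out in full, either form has four steps:

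- Prove that a strongly convex function grows quadratically around its minimizer.
- Introduce the minimizer for a neighboring sample, and invoke its optimality.
- Combine these facts into an inequality for the discrepancy between the two minimizers, and solve it.
- Exchange training and test examples to turn that discrepancy into a risk bound.

The closest antecedent of our argument comes from nonconvex learning. Lei and Ying [2021], and Lei et al. [2021, Appendix H] for minimax problems, use the fact that neighboring samples have the same expected optimal value. We borrow that idea. Their analyses evaluate a gradient at a neighboring solution and apply the Polyak–Łojasiewicz (PL) inequality. They therefore need differentiability, whereas the theorem considered here includes losses such as the hinge loss.

This note contributes the following.

1. We prove the main theorem at full strength using a single minimizer. The second and third steps above disappear. The first becomes Lemma 3.1, whose proof is about as long as that of quadratic growth alone. The fourth reduces to the equality in law of two real random variables. No stability theorem, subgradient calculus or uniform convergence is used.

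2. Our proof uses the regularity of the loss only at the learned predictor. As a result, Theorems 4.5, 4.6 and B.3 of Arora et al., which originally required three further stability analyses, follow from the same pointwise inequality. In the first of these, the constant $6$ improves to $2$.

**Paper Organization.** Section 2 recalls the setting. Section 3 proves the perturbation lemma. Section 4.1 completes the proof of the main theorem. Sections 4.2 and 4.3 state the extensions, which are proved in Appendix A.

## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm. Hypotheses lie in a nonempty closed convex set $\mathcal H\subseteq\mathbb R^m$, possibly all of $\mathbb R^m$, and all infima are taken within $\mathcal H$. A function $G$ is $\mu$-strongly convex if $G-\frac\mu2\|\cdot\|^2$ is convex. Equivalently, for $x,w\in\mathcal H$ and $s\in[0,1]$,

$$G(x+s(w-x))-G(x)\le s\big(G(w)-G(x)\big)-\frac\mu2 s(1-s)\|w-x\|^2. \tag{1}$$

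**General Learning Problem.** A task is a distribution $\mathcal D$ together with a loss $\ell(z;w)$, which is integrable in $z$ for each $w$. For a sample $S=(z_1,\dots,z_n)\sim\mathcal D^n$, set

$$L_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}\,\ell(z;w),\qquad \widehat L_S(w)=\frac1n\sum_{i=1}^n\ell(z_i;w).$$

The excess risk is $\varepsilon(w)=L_{\mathcal D}(w)-L^\star$, where $L^\star=\inf L_{\mathcal D}$ is finite. A task is convex, or $\rho$-Lipschitz with $\rho>0$, if every $\ell(z;\cdot)$ is.

**Biased RERM.** Given a bias $b\in\mathcal H$ and $\mu>0$, biased RERM outputs the minimizer of

$$F_S(w)=\widehat L_S(w)+\frac\mu2\|w-b\|^2 .$$

We write $V(S)=\inf F_S$ for the optimal value. It is integrable in all the settings below. Indeed, $V(S)\le\widehat L_S(b)$ always, while $V(S)\ge\widehat L_S(b)-\rho^2/(2\mu)$ for $\rho$-Lipschitz losses and $V(S)\ge0$ for nonnegative losses.

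**Multi-task Curriculum.** There are $T$ tasks $(\mathcal D_t,\ell_t)$ with independent samples $S_t\sim\mathcal D_t^{n_t}$. Starting from $\widehat w_0$, the learner computes

$$\widehat w_t=\operatorname*{argmin}_{w}\Big(\widehat L_{S_t}(w)+\frac{\mu_t}2\|w-\widehat w_{t-1}\|^2\Big),\qquad t=1,\dots,T.$$

**$(r,\alpha)$ Condition.** Let $r_t>0$ and $\alpha\in(0,1)$. Following Arora et al., tasks $t-1$ and $t$ satisfy the $(r_t,\alpha)$ condition if, for every $w$,

$$\inf_{u:\|u-w\|\le r_t}\varepsilon_t(u)\le\alpha\,\varepsilon_{t-1}(w). \tag{2}$$

## 3 Warm-up: Perturbing a Single Objective

Suppose a function $h$ is added to an objective $F$. The following lemma bounds the value of $h$ at the old minimizer by the change in the optimal value.

**Lemma 3.1.** Let $x$ minimize $F$ over $\mathcal H$. If $h$ is $c$-Lipschitz and $G=F+h$ is $\mu$-strongly convex, then

$$h(x)\le\inf G-\inf F+\frac{c^2}{2\mu}.$$

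*Proof.* Fix $w\in\mathcal H$. Put $d=\|w-x\|$ and $y=x+s(w-x)$ for $s\in(0,1]$. Using in turn the Lipschitz property, $F(y)\ge F(x)$, and (1),

$$-csd\le h(y)-h(x)\le G(y)-G(x)\le s\big(G(w)-G(x)\big)-\frac\mu2s(1-s)d^2.$$

Divide by $s$ and let $s\to0$ to get $G(x)-G(w)\le cd-\frac\mu2d^2\le\frac{c^2}{2\mu}$. Since $w$ is arbitrary and $G(x)=\inf F+h(x)$, the claim follows. ∎

The lemma is a form of the classical fact that strong convexity implies the PL inequality; compare Ambrosio et al. [2005, Section 2.4].

## 4 Curriculum Learning with Multiple Convex Tasks

### 4.1 Convex Lipschitz Tasks

**Theorem 4.1** (Arora et al. [2025, Theorem 4.1])**.** Let task $t$ be convex and $\rho_t$-Lipschitz, and assume (2). With $\mu_t=\frac{2\rho_t}{r_t\sqrt{n_t}}$,

$$\mathbb E[\varepsilon_t(\widehat w_t)]\le\frac{2r_t\rho_t}{\sqrt{n_t}}+\alpha\,\mathbb E[\varepsilon_{t-1}(\widehat w_{t-1})].$$

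*Proof.* Condition on the earlier samples, put $b=\widehat w_{t-1}$, and drop the index $t$. Draw a fresh example $z\sim\mathcal D$, and let $S^i$ be $S$ with $z_i$ replaced by $z$. The function $F_{S^i}$ is $\mu$-strongly convex, and $F_{S^i}-F_S=\frac1n\big(\ell(z;\cdot)-\ell(z_i;\cdot)\big)$ is $\frac{2\rho}n$-Lipschitz. Lemma 3.1 gives

$$\frac{\ell(z;\widehat w)-\ell(z_i;\widehat w)}n\le V(S^i)-V(S)+\frac{2\rho^2}{\mu n^2}.$$

Summing over $i$ and using $\widehat L_S(\widehat w)\le V(S)$,

$$\ell(z;\widehat w)\le V(S)+\Delta+\frac{2\rho^2}{\mu n},\qquad \Delta:=\sum_{i=1}^n\big(V(S^i)-V(S)\big). \tag{3}$$

Each $S^i$ has the same law as $S$, so $\mathbb E\Delta=0$. For every fixed $u$ we have $\mathbb EV(S)\le\mathbb EF_S(u)=L_{\mathcal D}(u)+\frac\mu2\|u-b\|^2$. Hence (2) gives

$$\mathbb EV(S)\le L^\star+\alpha\,\varepsilon_{t-1}(b)+\frac{\mu r^2}2. \tag{4}$$

Since $z$ is independent of $\widehat w$, taking expectations in (3) yields

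$$\mathbb E\,\varepsilon(\widehat w)\le\alpha\,\varepsilon_{t-1}(b)+\frac{\mu r^2}2+\frac{2\rho^2}{\mu n}=\alpha\,\varepsilon_{t-1}(b)+\frac{2r\rho}{\sqrt n}.$$

Finally, average over the earlier samples. ∎

Lemma 3.1 and the lines above are the entire proof. Induction on $t$ gives the guarantee for the target task.

**Corollary 4.2.** If the hypotheses of Theorem 4.1 hold for $t=2,\dots,T$, then

$$\mathbb E[\varepsilon_T(\widehat w_T)]\le\alpha^{T-1}\,\mathbb E[\varepsilon_1(\widehat w_1)]+\sum_{t=2}^T\alpha^{T-t}\,\frac{2r_t\rho_t}{\sqrt{n_t}}.$$

### 4.2 A Tighter Bound from the Local Lipschitz Constant

Suppose that every $\ell_t(z;\cdot)$ is also $\bar\rho_t$-Lipschitz on the convex set $\{w:\varepsilon_t(w)\le\bar\varepsilon_t\}$, where $0\le\bar\rho_t\le\rho_t$ and $\bar\varepsilon_t>0$. This is the form in which Arora et al. use their local gradient bound.

**Theorem 4.3.** Let task $t$ be convex and $\rho_t$-Lipschitz with local constant $\bar\rho_t$, and assume (2). With $\mu_t=\frac{2\bar\rho_t}{r_t\sqrt{n_t}}+\frac{4(\rho_t^2-\bar\rho_t^2)}{(1-\alpha)\bar\varepsilon_tn_t}$,

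$$\mathbb E[\varepsilon_t(\widehat w_t)]\le\frac{2r_t}{\sqrt{n_t}}\left(\bar\rho_t+\frac{2r_t(\rho_t^2-\bar\rho_t^2)}{(1-\alpha)\bar\varepsilon_t\sqrt{n_t}}\right)+\frac{2\alpha}{1+\alpha}\,\mathbb E[\varepsilon_{t-1}(\widehat w_{t-1})].$$

This implies Theorem 4.5 of Arora et al., which has $6$ in place of the inner $2$ and the larger factor $\frac{1+\alpha}2$ in place of $\frac{2\alpha}{1+\alpha}$. Because only one minimizer appears, their union bound over pairs of samples is not needed.

### 4.3 Smooth Nonnegative Losses and Adversarial Robustness

A loss is $H$-smooth if its gradient in $w$ is $H$-Lipschitz on $\mathbb R^m$. Given perturbation sets $\mathcal B(x)$, its robust version is $\sup_{\tilde x\in\mathcal B(x)}\ell((\tilde x,y);w)$, which we assume is finite.

**Theorem 4.4** (Arora et al. [2025, Theorems 4.6 and B.3])**.** Let $\ell_t$ be a convex, nonnegative, $H_t$-smooth loss with $H_t>0$, or the robust version of such a loss, and assume (2). With $\mu_t=\max\Big\{\frac{(2+6\alpha)H_t}{(1-\alpha)n_t},\frac1{r_t}\sqrt{\frac{32H_tL_t^\star}{n_t}}\Big\}$,

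$$\mathbb E[\varepsilon_t(\widehat w_t)]\le\sqrt{\frac{32L_t^\star H_tr_t^2}{n_t}}+\frac{9H_tr_t^2}{(1-\alpha)n_t}+\frac{1+\alpha}2\,\mathbb E[\varepsilon_{t-1}(\widehat w_{t-1})].$$

A robust loss can fail to be differentiable. Lemma 3.1 does not use derivatives, so one proof covers both cases.

## 5 Conclusion

The curriculum bound for biased RERM follows from one application of the definition of strong convexity, together with the fact that resampling an example preserves the expected optimal value. The argument is specific to bounds in expectation. It does not establish uniform stability, which remains useful for high-probability guarantees. The two-task warm-up, SGD and nonconvex results of Arora et al. are separate statements that we have not revisited.

## A Missing Proofs in Section 4

As before, we condition on the earlier samples, put $b=\widehat w_{t-1}$, and drop the index $t$. Each theorem follows from the conditional bound by averaging.

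Define the *slope* of $f$ at $x$ as $\limsup_{y\to x}|f(y)-f(x)|/\|y-x\|$, with $y$ ranging over $\mathcal H$. Lemma 3.1 remains true if $h$ merely has slope at most $c$ at $x$. The term $-csd$ in its proof becomes $-(c+o(1))sd$ as $s\to0$, and nothing else changes.

Suppose that $\ell(z;\cdot)$ and $\ell(z_i;\cdot)$ have slopes at most $c_0$ and $c_i$ at $\widehat w$. The derivation of (3), with $c=(c_0+c_i)/n$, then gives

$$\ell(z;\widehat w)\le V(S)+\Delta+\frac1{2\mu n^2}\sum_{i=1}^n(c_0+c_i)^2. \tag{5}$$

Both $\mathbb E\Delta=0$ and (4) hold for every $\mu>0$.

### A.1 Missing Proofs in Section 4.2

*Proof of Theorem 4.3.* If $\varepsilon(\widehat w)<\bar\varepsilon$, then by continuity $\{\varepsilon\le\bar\varepsilon\}$ is a neighborhood of $\widehat w$ in $\mathcal H$, so every loss has slope at most $\bar\rho$ at $\widehat w$. Otherwise the slopes are at most $\rho$. In both cases we may take

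$$c_0^2=c_i^2=\bar\rho^2+(\rho^2-\bar\rho^2)\,\varepsilon(\widehat w)/\bar\varepsilon .$$

Put $a=\frac{2\bar\rho}{r\sqrt n}$ and $K=\frac{2(\rho^2-\bar\rho^2)}{\bar\varepsilon n}$, so that $\mu=a+\frac{2K}{1-\alpha}$. The expectation $\mathbb E\,\varepsilon(\widehat w)$ is finite by (3). Taking expectations in (5) and using (4),

$$\Big(1-\frac K\mu\Big)\,\mathbb E\,\varepsilon(\widehat w)\le\alpha\,\varepsilon_{t-1}(b)+\frac{r^2}2\cdot\frac{\mu^2+a^2}{\mu}.$$

We have $1-K/\mu\ge\frac{1+\alpha}2$. Since $\mu-K\ge a+K>0$, we also have

$$\frac{\mu^2+a^2}{\mu-K}=\mu+K+\frac{a^2+K^2}{\mu-K}\le\mu+a+2K\le2a+\frac{4K}{1-\alpha}.$$

Therefore $\mathbb E\,\varepsilon(\widehat w)\le\frac{2\alpha}{1+\alpha}\varepsilon_{t-1}(b)+r^2a+\frac{2r^2K}{1-\alpha}$, which is the stated bound. ∎

### A.2 Missing Proofs in Section 4.3

*Proof of Theorem 4.4.* A nonnegative $H$-smooth function $f$ satisfies

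$$0\le f\big(w-\nabla f(w)/H\big)\le f(w)-\frac{\|\nabla f(w)\|^2}{2H}.$$

Hence $\sqrt{f+\delta}$ has gradient norm at most $\sqrt{H/2}$ for every $\delta>0$, and so $\sqrt f$ is $\sqrt{H/2}$-Lipschitz. These facts are known; see Srebro et al. [2010] and Zhou et al. [2023]. A finite-valued supremum preserves a common Lipschitz constant, so $\sqrt{\ell(z;\cdot)}$ is $\sqrt{H/2}$-Lipschitz in the robust case too. In both cases, $\ell(z;\cdot)$ has slope at most $\sqrt{2H\ell(z;w)}$ at $w$.

Put $\gamma=\frac H{\mu n}$, and note that $\gamma\le\frac{1-\alpha}{2+6\alpha}<\frac12$. In (5), take $c_0^2=2H\ell(z;\widehat w)$ and $c_i^2=2H\ell(z_i;\widehat w)$. The Cauchy–Schwarz inequality gives $(c_0+c_i)^2\le\frac{2c_0^2}{1+\gamma}+\frac{2c_i^2}{1-\gamma}$. Together with $\widehat L_S(\widehat w)\le V(S)$, this yields

$$\frac{1-\gamma}{1+\gamma}\,\ell(z;\widehat w)\le\frac{1+\gamma}{1-\gamma}\,V(S)+\Delta .$$

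Let $\kappa=\big(\frac{1+\gamma}{1-\gamma}\big)^2$. Taking expectations and using (4),

$$\mathbb E\,\varepsilon(\widehat w)\le(\kappa-1)L^\star+\kappa\,\frac{\mu r^2}2+\kappa\alpha\,\varepsilon_{t-1}(b). \tag{6}$$

The remaining arithmetic follows Arora et al. We have $\kappa-1=\frac{4\gamma}{(1-\gamma)^2}\le16\gamma$. Since $(1+7\alpha)^2-16\alpha(1+3\alpha)=(1-\alpha)^2\ge0$, the bound on $\gamma$ also gives

$$\kappa-1\le\frac{8(1-\alpha)(1+3\alpha)}{(1+7\alpha)^2}\le\frac{1-\alpha}{2\alpha}.$$

Thus $\kappa\alpha\le\frac{1+\alpha}2$.

Let $q=\sqrt{32L^\star Hr^2/n}$. The choice of $\mu$ ensures that $16\gamma L^\star\le\frac q2$ and $\frac{\mu r^2}2\le\frac q2+\frac{(1+3\alpha)Hr^2}{(1-\alpha)n}$. The first two terms of (6) therefore sum to at most

$$16\gamma L^\star+\frac{\mu r^2}2+\frac{8Hr^2}n\le q+\frac{(9-5\alpha)Hr^2}{(1-\alpha)n}\le q+\frac{9Hr^2}{(1-\alpha)n},$$

which gives the stated bound. ∎
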